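# A randomized selection rule with $O(nm+n^{5/2+\varepsilon})$ pushes for the preflow-push max-flow algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of a maximum flow by the preflow-push method of Goldberg and Tarjan. On a network with $n$ nodes, $m$ edges and real capacities, the highest-level selection rule needs $\Theta(n^2\sqrt m)$ pushes in the worst case. We give a randomized rule for choosing the node and the edge in each iteration. It leaves the push and relabel operations unchanged, and it uses neither dynamic trees nor contraction. For every fixed $\varepsilon>0$, the number of pushes and the running time are $O(nm+n^{5/2+\varepsilon})$, in expectation and with high probability. Thus the unmodified method attains the bound $O(nm)$ for arbitrary real capacities whenever $m\ge n^{3/2+\varepsilon}$.

*Keywords:* Algorithms; Max-flow problem; Preflow-push method; Selection rules; Potential function arguments; Randomization

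## 1. Introduction

The preflow-push method of Goldberg and Tarjan [8] computes a maximum flow by two local operations, push and relabel, which may be applied in any order. On a network with $n$ nodes and $m$ edges, every order leads to $O(n^2)$ relabelings and $O(nm)$ saturating pushes. The number of nonsaturating pushes depends on the order, and it dominates the known bounds.

Cheriyan and Maheshwari [6] showed that the highest-level selection rule makes $O(n^2\sqrt m)$ nonsaturating pushes, and that this bound is tight for the rule. Tunçel [12] extended the upper bound to an arbitrary choice of edges. Cheriyan and Mehlhorn [7] gave a short proof by a potential function. To our knowledge, no better bound for real capacities has been published for the method with its original operations. The bound is $O(nm)$ only if $m=\Omega(n^2)$. This raises the question whether a better order can make the nonsaturating pushes as cheap as the saturating ones.

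We show that it can when $m\ge n^{3/2+\varepsilon}$. For every fixed $\varepsilon>0$, our rule makes $O(nm+n^{5/2+\varepsilon})$ pushes with high probability, and it runs within the same time bound. The rule is randomized, and it chooses edges as well as nodes. We do not obtain $O(nm)$ for sparser networks.

The analysis in [7] pays for each of the $O(nm)$ saturating pushes, because each may create an active node. We show that, with a random choice of edges, only $O(n^2\log n)$ of them occur on edges whose capacity is large compared with the total excess. We run the highest-level rule but ignore the excess split off by all other saturating pushes. The rule then behaves as it would on a network with $O(n\log n)$ edges. A second procedure reduces the ignored excess until one more edge has become large. The two procedures alternate at most $m+1$ times.

Several ingredients come from earlier work. Cheriyan and Hagerup [4] introduced the random choice of current edges and analyzed it by a union bound over the orders of relabelings. Cheriyan, Hagerup and Mehlhorn [5] used this choice to limit the number of saturating pushes. The fact that a large residual capacity is never exhausted underlies the "abundant" edges of [10,11]. Our second procedure builds on the excess scaling of Ahuja and Orlin [1] and the wave scaling of Ahuja, Orlin and Tarjan [2].

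Our bound concerns the preflow-push method itself. For the max-flow problem, $O(nm)$ time is already known [9,10], by algorithms that use dynamic trees. Orlin and Gong [11] reach $O(nm)$ for $m\ge n^{1+\varepsilon}$ without dynamic trees, but they truncate pushes, allow negative excesses and contract cycles. The scaling bounds in [1,2] and the almost-linear bound in [3] depend on the size of the integer capacities.

Section 2 fixes the notation. Section 3 describes the rule and states the main result, and Section 4 proves it.

## 2. Maximum flows and the preflow-push method

### 2.1. The problem

A network is a directed graph $G=(V,E)$ with a source $s$, a sink $t$ and a real capacity $cap(e)\ge0$ on each edge. There are no loops or parallel edges. We assume $n>16$ and $m\ge n-1$, and we write $V^+=V\setminus\{s,t\}$.

Suppose that $0\le f(e)\le cap(e)$ for all $e\in E$. Let $excess(v)$ be the sum of $f$ over the edges entering $v$ minus its sum over the edges leaving $v$. Then $f$ is a *preflow* if all nodes of $V^+$ have nonnegative excess, and a *flow* if they all have excess zero. We seek a flow that maximizes $excess(t)$.

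### 2.2. The method

The *residual capacity* of $(v,w)$ is
$$r(v,w)=cap(v,w)-f(v,w)+f(w,v),$$
where terms for missing edges are zero. Each node has a label $d(v)$, also called its *level*. The method maintains $d(v)\le d(w)+1$ whenever $r(v,w)>0$. A node of $V^+$ with positive excess is *active*. An edge $(v,w)$ is *eligible* if $r(v,w)>0$ and $d(v)=d(w)+1$.

Table 1 gives the method in the form analyzed in [7]. A push of $\delta$ across $(v,w)$ lowers $r(v,w)$ and raises $r(w,v)$ by $\delta$. It is *saturating* if $r(v,w)$ becomes zero. Otherwise it is *nonsaturating*, and it leaves $v$ inactive.

**Table 1.** The preflow-push method

```
saturate the edges leaving s, and put no flow on the other edges;
d(s) := n, and d(v) := 0 for all other nodes v;
as long as some node is active:
    select an active node v;
    if v has an eligible edge:
        choose one, say (v,w), and push min(excess(v), r(v,w)) across it;
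    otherwise:
        relabel v, that is, d(v) := d(v) + 1;
```

We use the following facts from [8, Section 3].

**Proposition 1.** *Every execution ends with a maximum flow after finitely many operations. All labels stay below $2n$. There are at most $2n^2$ relabelings and at most $2nm$ saturating pushes.*

Note that an edge $(v,w)$ can become eligible only through a relabeling of $v$. It then stays eligible until it is saturated or $w$ is relabeled.

## 3. The selection rule

Let $X$ be the total excess of the nodes in $V^+$. It never increases.

### 3.1. Choosing edges

A *link* is an unordered pair $\{v,w\}$ of adjacent nodes. Its *span* is $r(v,w)+r(w,v)$, which is constant. A link is *wide* if its span exceeds $8n^2X$, and *narrow* otherwise. A wide link stays wide. A push is called wide or narrow according to the state of its link just before the push.

When $v$ is relabeled, we put its eligible edges on a *narrow list* and a *wide list*, according to the state of their links at that moment. Node $v$ always pushes across its *current edge*, which it keeps for as long as the edge is eligible.

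When $v$ needs a new current edge, it takes any edge of its narrow list that is still eligible. If there is none, it takes one of the still eligible edges of its wide list, uniformly at random. We call such a random choice a *draw*. A drawn edge is *abandoned* if its head is relabeled while the edge is current.

### 3.2. Choosing nodes

The rule is given in Table 2. To *select* a node means to perform one iteration of Table 1 at that node.

The procedure *skim* is the highest-level rule restricted to *flagged* nodes. A push into a node $w\in V^+$ flags $w$, unless it is a narrow saturating push. A node loses its flag when it becomes inactive.

The procedure *round* treats overlapping ranges of levels from the top down. Let $L=\lceil\sqrt n\,\rceil$ and $q=\lceil 2n/L\rceil$. The *window* at $y$ is the set of nodes $v\in V^+$ that currently satisfy
$$y-L\le d(v)<y+L.$$
A *pass* over a window fixes a threshold $\Delta$. During the pass, a node is *large* if it lies in the window and its excess is at least $\Delta$. A node is removed from the set $T$ as soon as it is relabeled or becomes inactive.

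**Table 2.** The selection rule

```
main:
    while X > 0:
        skim;
        X0 := X;
        while X > X0 / n^6: round;

skim:
    flag all active nodes;
    while some node is flagged: select a flagged node of maximum label;

round:
    θ := X / n^7;
    for y = qL, (q-1)L, ..., L:
        while the window at y has total excess above θ: pass(y);

pass(y):
    μ := total excess of the window;
    N := L + number of nodes in the window;
    Δ := μL/N;   j := y + L;   T := ∅;
    repeat:
        if some node is large: step(v) for a large v of minimum label;
        else if T ≠ ∅: select a node of T;
        else if j > y - L: j := j - 1;  T := the active nodes on level j;
        else return;

step(v):
    if v has an eligible edge:
        let (v,w) be the current edge of v;
        if w is an active node of the window:
            select w repeatedly until it is inactive or has been relabeled;
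            if w has been relabeled: return;
    select v;
```

Only active nodes are selected, so the rule produces an execution of Table 1. The rule does not depend on the number $\varepsilon$ in our main result.

**Theorem 2.** *Fix $\varepsilon>0$. On every network with real capacities, the preflow-push algorithm with the above rule makes $O(nm+n^{5/2+\varepsilon})$ pushes, in expectation and with probability at least $1-n^{-n^2}$.*

## 4. The number of pushes

We prove Theorem 2 by bounding first the wide saturating pushes, then the pushes in skims, and finally the pushes in rounds.

### 4.1. Wide saturating pushes

Let $W$ be the number of wide saturating pushes so far, and let $A$ be the number of draws whose edges have been abandoned so far.

**Claim 3.** *At all times, $W\le A+m$.*

**Proof.** Consider a moment with total excess $X$. The sum $\sum_{v\in V^+}excess(v)\,d(v)$ is at most $2nX$. Each later relabeling raises it by at most $X$, and a push of $\delta$ lowers it by at least $\delta$. Hence all later pushes together move at most $2nX+2n^2X\le4n^2X$ units.

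Fix a link $\{v,w\}$ and consider the first moment at which it is wide. One of its two directions, say $(w,v)$, has residual capacity above $4n^2X$, and so is never saturated afterwards. All wide saturating pushes on the link therefore cross $(v,w)$.

Between two consecutive such pushes, there must be a push across $(w,v)$. At the time of the first of the two we have $d(v)>d(w)$. So $(w,v)$ became eligible after that time, when the link was already wide, and $w$ obtained it by a draw. At the time of the second we again have $d(v)>d(w)$, so $(w,v)$ has ceased to be eligible. It was not saturated, and hence it was abandoned.

Thus each wide saturating push on the link, except the first, can be charged to its own abandoned draw on that link. There are at most $m$ links. $\square$

**Claim 4.** *With probability at least $1-n^{-n^2}$, the final value of $W$ is $O(n^2\log n)$.*

**Proof.** Let $C=\lceil168\,n^2\ln n\rceil$. By Claim 3, it suffices to show that fewer than $C$ draws occur.

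An *item* is a pair $(w,i)$ with $w\in V$ and $0\le i<2n$. Fix any linear order $\pi$ of the $2n^2$ items. For a draw among $p$ candidate edges $(v,w)$, rank the candidates by the positions of the items $(w,d(w))$ in $\pi$. Call the draw *$\pi$-early* if it picks one of the first $\lfloor p/8\rfloor$ candidates. Whatever has happened before the draw, this event has conditional probability at most $1/8$.

Let $Y_\pi$ count the $\pi$-early draws among the first $C$ draws, or among all draws if there are fewer. Then $\mathrm E[2^{Y_\pi}]\le(9/8)^C$, and Markov's inequality gives
$$\Pr[Y_\pi\ge C/4]\le(9/8)^C\,2^{-C/4}\le e^{-C/24}\le n^{-7n^2}.$$
There are $(2n^2)!\le n^{6n^2}$ orders. So with probability at least $1-n^{-n^2}$ we have $Y_\pi<C/4$ for every $\pi$. Assume that this holds.

Now take the order $\pi$ defined by the execution. The item $(w,i)$ is placed according to the time at which $w$ is relabeled from $i$ to $i+1$, and items for which this never happens come last.

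Consider an abandoned draw among $p$ candidates that is not $\pi$-early. When the head of its edge is relabeled, the heads of all candidates of smaller rank have been relabeled too. Hence fewer than $7p/8$ edges of the wide list remain eligible. A list starts with at most $n$ edges, so it has at most $1+\log_{8/7}n\le8\ln n$ such draws. There are at most $2n^2$ wide lists, one for each relabeling.

Suppose that a $C$th draw occurs. Immediately after it,
$$A\le C/4+16n^2\ln n.$$
Each drawn edge is still current, or has been abandoned, or has been saturated by a wide push. By Claim 3,
$$C\le n+A+W\le n+m+2A\le n+m+C/2+32n^2\ln n.$$
Since $m\le n^2$, this contradicts the choice of $C$. $\square$

### 4.2. Skims

We adapt the potential function of [7] so that each call of *skim* has a start-up cost of only $n$.

**Claim 5.** *Let $K\ge1$. A skim with $R$ relabelings and $W'$ wide saturating pushes makes at most*
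$$n+W'+4RK+2(R+W')\,n/K$$
*nonsaturating pushes.*

**Proof.** Let $d^*$ be the maximum label of a flagged node, and let $\ell$ be the least value that $d^*$ has taken so far in this skim. An operation is *high* if $d^*>\ell$ just before it, and *low* otherwise. Let $H$ be the number of high nonsaturating pushes.

Labels never decrease and $\ell$ never increases. So all low pushes from a given node occur at the same value of $\ell$. Between two nonsaturating ones, the node must be flagged again by a push from level $\ell+1$. That push is either high and nonsaturating, or wide and saturating. Hence there are at most $n+H+W'$ low nonsaturating pushes.

To bound $H$, divide the skim into *phases*, the maximal runs of operations with the same value of $d^*$. The difference $d^*-\ell$ starts at zero and is never negative. It increases only at a relabeling, and then by one, so it changes at most $2R$ times. Each phase of high operations starts with such a change. The high phases with at most $K$ nonsaturating pushes therefore contribute at most $2RK$ to $H$.

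For the other high phases, put
$$\rho(j)=|\{u\in V^+:\ \ell<d(u)\le j\}|,\qquad \Phi=\frac1K\sum_{v\text{ flagged}}\rho(d(v)).$$
The potential $\Phi$ is nonnegative. It is zero at the start and after each decrease of $\ell$, because then no flagged node lies above level $\ell$. The operations affect it as follows.

- A relabeling of $v$ raises the term of $v$ by at most $n/K$. It raises no other term, since no flagged node was higher than $v$.
- A wide saturating push raises $\Phi$ by at most $n/K$.
- A narrow saturating push flags no node, so it does not raise $\Phi$.
- A nonsaturating push from level $j$ lowers $\Phi$ by at least $(\rho(j)-\rho(j-1))/K\ge0$.

Consider a high phase on level $j$ with more than $K$ nonsaturating pushes. Level $j$ receives no excess during the phase, so these pushes come from distinct nodes. A relabeling ends the phase, so all these nodes are on level $j$ whenever one of the pushes occurs. Thus $\rho(j)-\rho(j-1)>K$, and each of the pushes lowers $\Phi$ by at least one.

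It follows that $H\le2RK+(R+W')n/K$. The total is at most $n+W'+2H$. $\square$

**Claim 6.** *The outer loop of main has at most $m+1$ iterations.*

**Proof.** At the start of an iteration, let $\gamma$ be the largest span of a narrow link, or zero if there is none. During the skim, the total excess of the unflagged nodes of $V^+$ starts at zero and grows only through narrow saturating pushes. Each of these moves at most $\gamma$ units. So the skim ends with $X\le2nm\gamma$.

If $\gamma=0$, the algorithm stops. Otherwise, after the rounds of this iteration,
$$8n^2X\le\frac{16n^3m\gamma}{n^6}\le\frac{16\gamma}{n}<\gamma.$$
So one more link has become wide. $\square$

### 4.3. Rounds

A pass selects only nodes of its window. Hence no node enters the window during a pass, and the total excess of the window does not increase.

**Claim 7.** *A pass with $R$ relabelings and $S$ saturating pushes makes at most $5N+4R+S$ nonsaturating pushes. It leaves a total excess of at most $2\mu LR/N$ in the window.*

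**Proof.** Every push of the pass is of one of two kinds:

(i) its tail is large, and its head is inactive or outside the window;

(ii) neither its tail nor its head is large.

A push from $v$ in $step(v)$ is of kind (i) by construction. Consider the pushes from $w$ in $step(v)$. Both $w$ and the heads of these pushes lie below $v$, so none of them is large when the step begins. Each head receives at most one push from $w$. So these pushes are of kind (ii). All remaining pushes occur when no node is large.

For a node $v$ of the window, let $h(v)=d(v)-(y-L)+1$, so that $1\le h(v)\le2L$. Define
$$\psi(x,h)=h\min(x,2)+2L\max(x-2,0),\qquad \Psi=\sum_{v\text{ in the window}}\psi\Bigl(\frac{excess(v)}{\Delta},\,h(v)\Bigr).$$
Initially $\Psi\le2L\mu/\Delta=2N$, and $\Psi$ is never negative. A relabeling raises $\Psi$ by at most $2$. A push of kind (ii) does not raise it, since the terms involved stay in the range $x\le2$, where $\psi(x,h)=xh$.

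For $h\le2L$, the function $\psi(\cdot,h)$ is convex and vanishes at zero, so it is superadditive. Hence, for $0\le x'\le x$,
$$\psi(x,h)\ge\psi(x-x',h)+\psi(x',h-1)+\min(x',2).$$
A push of $x'\Delta$ units of kind (i) therefore lowers $\Psi$ by at least $\min(x',2)$. If the push is nonsaturating, then $x'\ge1$. So at most $2N+2R$ nonsaturating pushes are of kind (i).

A nonsaturating push from $w$ in $step(v)$ is followed at once by a push of kind (i). There are thus at most $2N+2R+S$ of these. Every other nonsaturating push removes a node from $T$. A node enters $T$ at most once, because $j$ only decreases and labels only increase. This adds at most $N$ pushes and proves the first assertion.

For the second assertion, note that no node is large when $j$ is first decreased. From then on, every node of the window has excess below $2\Delta$, since both kinds of push preserve this property.

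Say that a node of the window is *behind* if its label is at least $j$ and it is not in $T$. No node is behind before the first decrease of $j$, and all nodes of the window are behind at the end. A node that is not behind has label at most $j$, so it cannot push to a node that is behind. A node becomes behind either while it is inactive or through its own relabeling. Hence the total excess of the nodes that are behind grows only at relabelings, and by less than $2\Delta$ each time. Its final value is at most $2\Delta R=2\mu LR/N$. $\square$

**Claim 8.** *There are at most $m+1+2n^2/L$ rounds.*

**Proof.** At most $2n^2/L$ rounds contain $L$ or more relabelings. Consider any other round, and let $M(j)$ be the total excess of the nodes in $V^+$ with label at least $j$.

While the window at $y$ is treated, there is some $j\in\{y+1,\dots,y+L\}$ such that no node is relabeled from $j-1$ to $j$. So $M(j)$ does not increase during this treatment. Consequently, the value of $M(y+L)$ after the treatment is at most the value of $M(y)$ before it. The window retains at most $\theta$ units, and so
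$$M_{\text{after}}(y-L)\le M_{\text{before}}(y)+\theta.$$
Since $M(qL)=0$, the round ends with $X=M(0)\le q\theta\le n\theta$. It has therefore reduced $X$ by a factor of at least $n^6$, and it is the last round of its iteration of the outer loop. Now apply Claim 6. $\square$

### 4.4. The total

Let $k\ge1$ be an integer and $\alpha=n^{1/k}$. We first bound the sum of the numbers $N$ over all passes. Call a pass with $R$ relabelings *quiet* if $2\alpha LR\le N$. By Proposition 1, the passes that are not quiet contribute at most $4\alpha Ln^2$ to the sum.

By Claim 7, a quiet pass reduces the excess of its window by a factor of at least $\alpha$. This excess starts at no more than $n^7\theta$. So each window has at most $7k$ quiet passes in a round.

A relabeling never moves a node into the window being treated or into a lower one. Thus, during its passes, a window has no more nodes than it had at the start of the round. Each level belongs to at most two windows. The quiet passes of one round therefore contribute at most $7k(qL+2n)\le35kn$. By Claim 8,
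$$\sum_{\text{passes}}N=O\bigl(k\,nm+(k+n^{1/k})\,n^{5/2}\bigr).\tag{1}$$
By Claim 7 and Proposition 1, the same bound holds for the number of pushes in all rounds.

Next, apply Claim 5 with $K=\sqrt{n\ln n}$ and sum over the at most $m+1$ skims. They make
$$O\bigl(nm+W+n^2K+(n^2+W)\,n/K\bigr)$$
pushes. In the event of Claim 4, this is $O(nm+n^{5/2}\sqrt{\log n})$. Since $W\le2nm$ always, the complementary event adds only $O(1)$ to the expectation.

Choosing $k=\lceil1/\varepsilon\rceil$ in (1) completes the proof of Theorem 2. $\square$

The choice $k=\lceil\log_2n\rceil$ shows that the same rule also satisfies the bound $O((nm+n^{5/2})\log n)$.

It remains to account for the time spent on selection. We charge unit time for an arithmetic operation, a comparison, or a uniform random choice from an array. We maintain $X$ and a linked list of the nodes on each level, at constant cost per operation.

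*Edges.* The edge lists of a node are rebuilt fewer than $2n$ times, which takes $O(nm)$ time over all nodes. A draw repeatedly removes a uniformly random entry from the wide list until it finds an eligible one. Its cost is charged to the removed entries. Narrow lists are scanned once.

*Skims.* The flagged nodes are kept in buckets by level. The pointer to the highest nonempty bucket rises only at relabelings. So a skim takes $O(n)$ time plus constant time per operation.

*Rounds.* Setting up a pass and forming its sets $T$ takes $O(N)$ time. The final tests of the windows take $O(n)$ time per round. The large nodes are grouped by level, and the nonempty groups are kept in a sorted list. A call $step(v)$ changes only the groups on levels $d(v)-2,\dots,d(v)+1$, and these are among the first four of the list. Any other operation starts with an empty list. So each update takes constant time.

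Together with (1) and Claims 6 and 8, this gives the time bound.

**Theorem 9.** *Fix $\varepsilon>0$. With unit-cost real arithmetic, the preflow-push algorithm with the rule of Section 3 runs in time $O(nm+n^{5/2+\varepsilon})$, in expectation and with probability at least $1-n^{-n^2}$. It always returns a maximum flow.*
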